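# A DIRECT PROOF OF THE BOUNDED MULTIPLIER RULE FOR A PARABOLIC BOTTLENECK PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linear boundary control of the heat equation is considered under the constraints $0\le u\le c+y$, where $c\ge0$ and the Green's function is nonnegative with a Gaussian upper bound. The theorem of Bergounioux and Tröltzsch on bounded Lagrange multipliers is proved by constructing a complementary pair of primal and dual solutions. No separation theorem, compactness argument or $L^p$-theory is needed.

## 1 INTRODUCTION

The subject of this note is the problem of maximizing

$$
J(u)=\int_\Omega\alpha_\Omega\, y(T)\,dx+\int_Q\alpha_Q\, y\,dx\,dt+\int_\Sigma(\alpha_\Sigma\, y+\alpha_u u)\,d\sigma\,dt
$$

over all $u\in L^\infty(\Sigma)$, where the state $y$ is the weak solution of

$$
\begin{aligned}
y_t-\Delta y+dy&=0&&\text{in }Q,\\
\partial_\nu y+by&=u&&\text{on }\Sigma,\\
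y(0)&=0&&\text{in }\Omega,
\end{aligned}\tag{1.1}
$$

and control and state are coupled by

$$
0\le u\le c+y\qquad\text{a.e. on }\Sigma. \tag{1.2}
$$

Here $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded domain whose boundary $\Gamma$ is at least Lipschitz, $\sigma$ is the surface measure, $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. The data $\alpha_\Omega,\alpha_Q,\alpha_\Sigma,\alpha_u,b,c,d$ are bounded and measurable.

Bergounioux and Tröltzsch [2, Theorem 5.1] showed that, for $c\ge0$ and under hypothesis (1.3) below, the constraint $u\le c+y$ has a bounded Lagrange multiplier; see also [1], [3]. They obtain a candidate from a fixed point equation and prove its dual optimality by a monotone iteration in $L^q$. They then exclude a duality gap by an abstract theorem of linear programming, which requires a certain cone to be closed. This closedness and the existence of an optimal control rest on a comparison principle in $L^p$ and on weak compactness. Later work on related problems uses Lagrange duality for quadratic programs [10], penalization [4], the Yosida–Hewitt theorem [5], or Robinson's constraint qualification [7].

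We keep the fixed point equation of [2] and its solution by contraction. All the remaining steps just listed are replaced by one observation: the control which equals $c+y$ where the candidate is positive, and vanishes elsewhere, is feasible and complementary to the candidate. This proves at once that both are optimal and that there is no gap. Reading an optimal policy off a dual equation is a classical device of dynamic programming. Finite-dimensional relatives of our argument are Dantzig's treatment of Leontief models with substitution [6] and Rantzer's solution of linear-cost problems for positive systems [9]. Bang-bang properties of parabolic bottleneck problems are also known as a consequence of optimality conditions [4]. The contribution here is to construct the bang-bang control first and to deduce the multiplier rule from it.

As in [2], we suppose throughout that (1.1) has a Green's function with

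$$
0\le G(x,t;\xi,s)\le k_1(t-s)^{-N/2}\exp\Big(-k_2\frac{|x-\xi|^2}{t-s}\Big) \tag{1.3}
$$

for $x,\xi\in\bar\Omega$ and $0\le s<t\le T$, where $k_1,k_2>0$. Thus $y$, its trace on $\Sigma$ and its final value are given by

$$
y(x,t)=\int_0^t\!\int_\Gamma G(x,t;\xi,s)\,u(\xi,s)\,d\sigma(\xi)\,ds. \tag{1.4}
$$

The condition $c\ge0$ is imposed in [2, Theorem 3.2] and is tacit in the final theorem of that paper. Example 5.1 shows that it cannot be omitted.

## 2 TWO INTEGRAL EQUATIONS

Write $\langle f,g\rangle=\int_\Sigma fg\,d\sigma\,dt$ and $z^+=\max\{0,z\}$. Relations between functions on $\Sigma$ are meant almost everywhere. Let $Ku$ be the restriction of (1.4) to $\Sigma$, and put

$$
(K^\top\mu)(\xi,s)=\int_s^T\!\int_\Gamma G(x,t;\xi,s)\,\mu(x,t)\,d\sigma(x)\,dt .
$$

Both operators preserve nonnegativity. Since $\Gamma$ is Lipschitz, $\sigma(\Gamma\cap B(x,r))\le Cr^{N-1}$ for all balls $B(x,r)$. Hence, for $\tau>0$,

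$$
\int_\Gamma e^{-k_2|x-\xi|^2/\tau}\,d\sigma(\xi)=\int_0^\infty e^{-\rho}\,\sigma\big(\Gamma\cap B(x,\sqrt{\rho\tau/k_2})\big)\,d\rho\le C'\tau^{(N-1)/2}.
$$

By (1.3), there is therefore a constant $k>0$ such that

$$
\int_\Gamma G\,d\sigma(\xi)\le\frac{k}{\sqrt{t-s}},\qquad \int_\Gamma G\,d\sigma(x)\le\frac{k}{\sqrt{t-s}}. \tag{2.1}
$$

In particular, $K$ and $K^\top$ act in $L^\infty(\Sigma)$. By Fubini's theorem, $K^\top$ also acts in $L^1(\Sigma)$, and

$$
\langle Ku,\mu\rangle=\langle u,K^\top\mu\rangle\qquad\text{for }u\in L^\infty(\Sigma),\ \mu\in L^1(\Sigma). \tag{2.2}
$$

**Lemma 2.1** *Let $a,c\in L^\infty(\Sigma)$ with $c\ge0$, and let $\chi_E$ be the indicator function of a measurable set $E\subset\Sigma$. Each of the equations*

$$
\mu=(a+K^\top\mu)^+, \tag{2.3}
$$

$$
u=\chi_E\,(c+Ku) \tag{2.4}
$$

*has a unique bounded nonnegative solution.*

**Proof:** For real $\lambda$, the norm $\|v\|_\lambda=\operatorname{ess\,sup}_\Sigma e^{-\lambda t}|v(x,t)|$ is equivalent to that of $L^\infty(\Sigma)$. Take $\lambda=4\pi k^2$, so that $k\int_0^\infty\tau^{-1/2}e^{-\lambda\tau}d\tau=\frac12$. Then (2.1) gives

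$$
\|Ku\|_\lambda\le\tfrac12\|u\|_\lambda,\qquad\|K^\top\mu\|_{-\lambda}\le\tfrac12\|\mu\|_{-\lambda}. \tag{2.5}
$$

Neither taking the positive part nor multiplying by $\chi_E$ increases pointwise distances. So the right-hand sides of (2.3) and (2.4) are contractions for $\|\cdot\|_{-\lambda}$ and $\|\cdot\|_\lambda$, respectively. Both map the closed cone of nonnegative functions in $L^\infty(\Sigma)$ into itself, and Banach's fixed point theorem applies. ∎

## 3 THE PAIR OF LINEAR PROGRAMS

By (1.4) and Fubini's theorem, $J(u)=\langle a,u\rangle$ with

$$
a(\xi,s)=(\alpha_u+K^\top\alpha_\Sigma)(\xi,s)+\int_\Omega G(x,T;\xi,s)\,\alpha_\Omega(x)\,dx+\int_s^T\!\int_\Omega G(x,t;\xi,s)\,\alpha_Q(x,t)\,dx\,dt .
$$

This function is bounded, because (1.3) gives $\int_\Omega G\,dx\le k_1(\pi/k_2)^{N/2}$. The control problem and its dual are thus

$$
(\mathcal P)\qquad\max\ \langle a,u\rangle,\qquad u\le c+Ku,\quad u\ge0,\quad u\in L^\infty(\Sigma),
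$$

$$
(\mathcal D)\qquad\min\ \langle c,\mu\rangle,\qquad \mu\ge a+K^\top\mu,\quad\mu\ge0,\quad\mu\in L^1(\Sigma).
$$

A bounded solution of $(\mathcal D)$ is also optimal in each smaller space $L^q(\Sigma)$, so the formulation of [2] is included.

For feasible $u$ and $\mu$, relation (2.2) gives the usual expression for the duality gap,

$$
\langle c,\mu\rangle-\langle a,u\rangle=\langle c+Ku-u,\ \mu\rangle+\langle\mu-a-K^\top\mu,\ u\rangle . \tag{3.1}
$$

All four factors on the right are nonnegative. Hence the gap is nonnegative, and it vanishes exactly when

$$
(c+Ku-u)\,\mu=0\qquad\text{and}\qquad(\mu-a-K^\top\mu)\,u=0 . \tag{3.2}
$$

## 4 STRONG DUALITY

The next theorem is the core of the argument.

**Theorem 4.1** *Assume (1.3) and $c\ge0$. Let $\hat\mu$ be the solution of (2.3), and let $\hat u$ be the solution of (2.4) for $E=\{\hat\mu>0\}$. Then $\hat u$ solves $(\mathcal P)$, $\hat\mu$ solves $(\mathcal D)$, and $\langle a,\hat u\rangle=\langle c,\hat\mu\rangle$. Moreover, (3.2) holds for every pair of optimal solutions.*

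**Proof:** By (2.3), $\hat\mu$ is feasible for $(\mathcal D)$. Since $c+K\hat u\ge0$, equation (2.4) gives $0\le\hat u\le c+K\hat u$, so $\hat u$ is feasible for $(\mathcal P)$. Furthermore,

$$
\begin{aligned}
\hat u&=c+K\hat u,&\hat\mu&=a+K^\top\hat\mu&&\text{on }E,\\
\hat u&=0,&\hat\mu&=0&&\text{on }\Sigma\setminus E .
\end{aligned}
$$

Thus $(\hat u,\hat\mu)$ satisfies (3.2) and has gap zero. As no feasible pair has a negative gap, $\hat u$ and $\hat\mu$ are optimal. Any other optimal pair has the same objective values, hence gap zero, and therefore satisfies (3.2). ∎

## 5 THE MULTIPLIER RULE

Let $\bar u$ be an optimal control with state $\bar y$. A nonnegative function $\bar\mu\in L^\infty(\Sigma)$ is a *Lagrange multiplier* for the constraint $u\le c+y$ if the weak solution $\bar p$ of the adjoint equation

$$
\begin{aligned}
-\bar p_t-\Delta\bar p+d\bar p&=\alpha_Q&&\text{in }Q,\\
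\partial_\nu\bar p+b\bar p&=\alpha_\Sigma+\bar\mu&&\text{on }\Sigma,\\
\bar p(T)&=\alpha_\Omega&&\text{in }\Omega
\end{aligned}\tag{5.1}
$$

satisfies

$$
\langle\alpha_u+\bar p-\bar\mu,\ u-\bar u\rangle\le0\qquad\text{for all }u\in L^\infty(\Sigma),\ u\ge0, \tag{5.2}
$$

and if

$$
(\bar u-c-\bar y)\,\bar\mu=0\qquad\text{on }\Sigma. \tag{5.3}
$$

These are the conditions for a maximum. Sections 3 and 5 of [2] use the signs for a minimum, which result from reversing the signs of $\bar p$ and of all the $\alpha$'s. The multiplier term in the boundary condition is absent from the printed equation (5.1) of [2], but it is present in the adjoint state constructed there.

We use the standard facts that (1.1) and (5.1) have unique weak solutions in

$$
W(0,T)=\{v\in L^2(0,T;H^1(\Omega)) : v_t\in L^2(0,T;H^1(\Omega)^*)\},
$$

and that integration by parts in time is valid in this space [8, Chapter III]. Let $u\in L^\infty(\Sigma)$ have state $y$. Testing (1.1) with $\bar p$ and (5.1) with $y$, and subtracting, we find

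$$
\langle\bar p,u\rangle=\int_\Omega\alpha_\Omega\,y(T)\,dx+\int_Q\alpha_Q\,y\,dx\,dt+\langle\alpha_\Sigma+\bar\mu,\,y\rangle .
$$

Hence $\langle\alpha_u+\bar p,u\rangle=J(u)+\langle\bar\mu,Ku\rangle$. Since $u$ is arbitrary, every bounded $\bar\mu$ and its adjoint state satisfy

$$
\alpha_u+\bar p=a+K^\top\bar\mu\qquad\text{on }\Sigma. \tag{5.4}
$$

We now have the theorem of Bergounioux and Tröltzsch.

**Theorem 5.1** *Assume (1.3) and $c\ge0$. Then an optimal control exists, and $(\mathcal D)$ has a bounded measurable solution. Every bounded solution $\bar\mu$ of $(\mathcal D)$ is a Lagrange multiplier for the constraint $u\le c+y$ at every optimal control $\bar u$.*

**Proof:** Theorem 4.1 gives both existence statements and shows that $(\bar u,\bar\mu)$ satisfies (3.2). The first relation in (3.2) is (5.3). Put $r=\bar\mu-a-K^\top\bar\mu$. Then $r\ge0$ by dual feasibility, and $r\bar u=0$ by the second relation in (3.2). By (5.4), for every bounded $u\ge0$,

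$$
\langle\alpha_u+\bar p-\bar\mu,\ u-\bar u\rangle=-\langle r,u-\bar u\rangle=-\langle r,u\rangle\le0 ,
$$

which is (5.2). ∎

The following example, which is not needed for the proof, shows that solvability of the control problem cannot replace the hypothesis $c\ge0$.

**Example 5.1** Let $\Omega$ be a ball and $b=d=0$. Then $G$ is the Neumann heat kernel, which satisfies (1.3) and is continuous and strictly positive for $x,\xi\in\bar\Omega$, $t>s$. Take $\alpha_u=-1$ and let the other $\alpha$'s vanish, so that $a=-1$. Put

$$
\bar u(x,t)=T-t,\qquad c=\bar u-K\bar u .
$$

The control $\bar u$ is feasible. If $u$ is any feasible control, then $w=\bar u-u$ satisfies $Kw\le w\le T-t$. Hence $w\ge K^nw$ for all $n$, and (2.5) gives $w\ge0$. Fix $\tau\in(0,T)$. For $s\le\tau$ and $t\ge(\tau+T)/2$, the kernel $G$ has a lower bound $m>0$. For almost all $(x,t)\in\Sigma$ with $t\ge(\tau+T)/2$ it follows that

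$$
m\int_0^\tau\!\int_\Gamma w\,d\sigma\,ds\le(Kw)(x,t)\le T-t .
$$

Letting $t\to T$ and then $\tau\to T$ gives $w=0$. So $\bar u$ is the only feasible control, and it is optimal.

Suppose that $\bar\mu$ is a bounded multiplier, and put $r=\bar\mu+1-K^\top\bar\mu$. Choosing $u=(1-\operatorname{sgn}r)\,\bar u$ in (5.2) and using (5.4), we obtain $\langle|r|,\bar u\rangle\le0$. Thus $r=0$, and by (2.1),

$$
\bar\mu=-1+K^\top\bar\mu\le-1+2k\sqrt{T-t}\;\|\bar\mu\|_{L^\infty(\Sigma)} .
$$

This is negative near $t=T$, contrary to $\bar\mu\ge0$.
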